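# The Limits of DDCL-INCRT: A Sharp Head Count for Tasks with Many Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

DDCL-INCRT [1] adds heads until the antisymmetric attention signal that they leave uncaptured falls below a threshold. Its analysis bounds the number of heads by the dimension $d$, describes the result as minimal, and argues that adaptive directions improve on random ones. That analysis treats one signal matrix. A task with $m$ inputs has $m$ of them, and the same heads must serve all.

This paper determines how far the bound $d$ can be lowered. For signals of norm at most one and a threshold $\theta\in(0,1)$, the worst-case number of heads is
$$\Bigl(\tfrac{1+\sqrt{1-\theta^2}}2+o(1)\Bigr)d$$
whenever $m\to\infty$ and $\ln m=o(d)$. Random heads attain this value, and no method of choosing heads improves on it.

The main technical results measure the saving that remains for an adaptive method. On the random task that proves the lower bound, the best saving is $d\,m^{-1/3}$, up to a factor $O((\ln m)^{1/3})$. On every task, at least $d\,m^{-2/5-o(1)}$ heads can be saved. The spectral growth rule does not achieve this: on $\lceil\log_2d\rceil$ inputs it can add $d-1$ heads.

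**Keywords:** incremental architecture; head count; lower bounds; approximately isotropic subspaces; free probability

## 1. Introduction

### 1.1 The problem: one set of heads has to serve many inputs

In DDCL-INCRT, a head captures one direction of $\mathbb R^d$. An input $X$ produces the skew-symmetric signal $XM_aX^\top$. The architecture is sufficient when this signal is small on the orthogonal complement of the heads.

For one input, the fewest sufficient heads can be read from the spectrum. Different inputs, however, have different singular vectors, and the question becomes one of simultaneous compression. How large a subspace can be found on which $m$ skew-symmetric matrices all have norm at most $\theta$? The answer limits every growth or pruning rule that uses this stopping criterion.

### 1.2 The approach: moving the edge of a random compression

On a random subspace of dimension $\alpha d$, with $\alpha<1/2$, a signal with flat spectrum has norm close to $2\sqrt{\alpha(1-\alpha)}$. An adaptive method must push this spectral edge down for all inputs at once.

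**The obstruction.** For one random input, the edge drops by $\varepsilon$ with probability at most $\exp(-c\varepsilon^3d^2)$. A subspace has fewer than $d^2$ parameters, so $m\varepsilon^3$ cannot be large.

**The construction.** Each input proposes a small tilt of the subspace, concentrated near its own edge, and the tilts are added. The work lies in bounding the damage that each input suffers from the other tilts. For independent inputs, the leading part of this damage cancels exactly.

### 1.3 Contributions

Write $\kappa_\theta=(1+\sqrt{1-\theta^2})/2$. The results form three groups.

**The leading term.** About $\kappa_\theta d$ random heads suffice for every task (Theorem 1). On a random task, every sufficient architecture has at least
$$\kappa_\theta d-O\bigl(d(\ln m/m)^{1/3}+\sqrt d\bigr)$$
heads (Theorem 2). At $\theta=0.4$, for example, $\kappa_\theta\approx0.958$.

**The value of adaptation.** For fixed $m$ and large $d$, every task allows a saving of order $d\,m^{-2/5}(\ln m)^{-8}$, whatever the correlations between its inputs (Theorem 3). The random task allows a saving of order $d\,m^{-1/3}$ (Theorem 4), so the exponent in Theorem 2 is exact.

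**The growth rule.** The rule is minimal for one input, but it can be worse than random heads for logarithmically many (Theorem 5).

**Scope.** The signals are held fixed, and the results concern the geometric sufficiency criterion of [1], not prediction accuracy. For the worst task, the exponent of the saving is located between $1/3$ and $2/5$. It is not determined.

### 1.4 How to read this paper

Section 2 reviews earlier work. Parts I–III treat the three groups of results in turn. No theorem of [1] is used.

**Table 1.** Sources of the ingredients and results.

| Result | Status | Source |
|---|---|---|
| Sufficiency criterion and growth rule | Inherited | [1] |
| Spectrum of one random compression | Inherited | [7, 8] |
| Tridiagonal model | Adapted | [9, 10] |
| Sharp worst-case constant | New | Theorems 1, 2 |
| Saving on every task | New | Theorem 3 |
| Exact exponent on the random task | New | Theorems 2, 4 |
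| Failure of the growth rule | New | Theorem 5 |

## 2. Related Work

### 2.1 Incremental transformers

The guarantee in [1] is the bound of $d$ heads. The companion paper [2] gives a head count in terms of a spectral index of one symmetrised matrix. Neither gives a lower bound for heads shared by several signals.

### 2.2 Isotropic subspaces and paving

At $\theta=0$, the residual space is a common isotropic subspace of $m$ alternating forms. Buhler, Gupta and Harris [3] showed that the guaranteed dimension over $\mathbb C$ is $\lfloor(2d+m)/(m+2)\rfloor$ for $m\ge2$. Topological existence results over $\mathbb R$ appear in [4], and the algorithmic problem is studied in [5]. Multi-paving [6] allows a positive threshold but uses coordinate subspaces. In these results the guaranteed fraction of dimensions tends to zero with $m$. Here it tends to the positive constant $1-\kappa_\theta$.

### 2.3 Random matrices and free probability

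The edge of one random compression is classical [7, 8], and a union bound over inputs is a standard step. Lemma 1 adapts the tridiagonal models of Killip and Nenciu [9] and of Dumitriu and Forrester [10]. Deriving a cubic lower tail from such a model follows Ledoux and Rider [11]. The closest precedent for Theorem 2 is Maillard's first-moment bound for average-case matrix discrepancy [12], where the unknowns are signs.

Part II splits operators on a free product into creation and annihilation parts, a method of Haagerup developed in [13]. Its resolvent inequality follows Lehner [14], and its weights form an equilibrium measure in the sense of potential theory.

# Part I: The Leading Term

## 3. Setup and Notation

The residual in [1] is $P^\perp XM_aX^\top P^\perp$, where $P^\perp$ projects away from the heads. The product requires $X$ to be $d\times d$. It is skew-symmetric, so its largest eigenvalue is read as the largest modulus, which is the operator norm.

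Throughout, $d$ is even and $\theta\in(0,1)$. A *complex structure* is a real matrix $J$ with $J^\top=-J$ and $J^2=-I$. When $M_a$ is a complex structure, every skew-symmetric matrix has the form $XM_aX^\top$.

**Definition 1 (Head count).** A *task* is a tuple $\mathbf A=(A_1,\dots,A_m)$ of real skew-symmetric $d\times d$ matrices with $\|A_j\|\le1$. A set of $K$ orthonormal *heads*, with orthogonal complement $W$, is *sufficient* if every compression satisfies $\|A_j|_W\|\le\theta$. The least such $K$ is $K_\theta(\mathbf A)$. Its maximum over all tasks is $K_\theta(d,m)$.

**Definition 2 (Haar task).** In the *Haar task*, $M_a$ is a fixed complex structure and $A_j=X_jM_aX_j^\top$, with $X_1,\dots,X_m$ independent and Haar distributed on $O(d)$.

Put $e(\alpha)=2\sqrt{\alpha(1-\alpha)}$ and $\alpha_\theta=1-\kappa_\theta$. Then $\alpha_\theta<1/2$ and $e(\alpha_\theta)=\theta$. Positive constants $c,C$ and implied constants depend only on $\theta$.

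## 4. Random Heads Are Asymptotically Optimal

### 4.1 Preliminary lemma

**Lemma 1 (Tridiagonal model).** Let $J$ be a Haar complex structure and $W$ a fixed subspace of dimension $k\le d/2$. Then $\mathrm iJ|_W$ is unitarily equivalent to the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries
$$b_j=\sqrt{(1-\beta_{j-1})\beta_j},\qquad1\le j<k.$$
Here $\beta_0=0$, and the $\beta_j\sim\mathrm{Beta}\bigl(\frac{k-j}2,\frac{d-k-j+1}2\bigr)$ are independent.

*Proof.* Start from a unit vector $u_0=v_1\in W$. Before step $j$ there is a $J$-invariant orthogonal sum $\mathbb Ru_{j-1}\oplus W_j\oplus W_j'$, on which $J$ is conditionally Haar. The spaces $W_j\subset W$ and $W'_j\subset W^\perp$ have dimensions $k-j$ and $d-k-j+1$.

The vector $Ju_{j-1}$ is uniform on the unit sphere of $W_j\oplus W'_j$. Write it as $c_jv_{j+1}+s_jf_j$, with $c_j,s_j\ge0$ and unit vectors $v_{j+1}\in W_j$, $f_j\in W_j'$. Then $\beta_j=c_j^2$ has the stated law, independently of the past. Set $u_j=s_jv_{j+1}-c_jf_j$. Removing the plane spanned by $u_{j-1}$ and $Ju_{j-1}$ gives the decomposition for step $j+1$.

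Since $v_{j+1}=c_jJu_{j-1}+s_ju_j$, one has $Jv_{j+1}=-c_ju_{j-1}+s_jJu_j$. With $s_0=1$, it follows that $\langle Jv_j,v_l\rangle$ equals $s_{j-1}c_j$ for $l=j+1$ and vanishes for $l>j+1$. A diagonal unitary removes the phases. ∎

Marchal and Arbel [15] prove that $\mathrm{Beta}(p,q)$ is sub-Gaussian with variance proxy $1/(4(p+q+1))$. Thus $\beta_j$ has mean $\bar\beta_j=(k-j)/n_j$ and variance proxy at most $1/(2n_j)$, where $n_j=d-2j+1$.

### 4.2 Main theorems

**Theorem 1 (Sufficiency of random heads).** Let $\kappa_\theta d+\sqrt{d\ln(md^3)}\le K\le d$. For every task, $K$ uniformly random orthonormal heads are sufficient with probability at least $1-1/d$.

*Proof.* In a suitable basis, $A_j$ is block diagonal with blocks $\sigma_l\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $|\sigma_l|\le1$. By Carathéodory's theorem in the cube, it is a convex combination of at most $d$ complex structures. It is therefore enough to treat $md$ complex structures. Lemma 1 applies to each of them by rotation invariance.

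Let $\alpha=\alpha_\theta$ and $r=\sqrt{\alpha/(1-\alpha)}<1$. For a real vector $y$,
$$2b_j|y_jy_{j+1}|\le r(1-\beta_{j-1})y_j^2+r^{-1}\beta_jy_{j+1}^2.$$
Summing gives $\|J|_W\|\le\max_j\,[r(1-\beta_j)+\beta_j/r]$. This is at most $\theta$ if all $\beta_j\le\alpha$.

With $k=d-K$, one has $n_j(\alpha-\bar\beta_j)\ge\alpha d-k$. Hence
$$\Pr(\beta_j>\alpha)\le\exp\bigl(-(\alpha d-k)^2/d\bigr)\le1/(md^3).$$
A union bound completes the proof. ∎

**Theorem 2 (Lower bound for every choice of heads).** For $m\ge2$, with probability at least $1-\exp(-d^2)$, the Haar task satisfies
$$K_\theta(\mathbf A)\ge\kappa_\theta d-C\bigl(d(\ln m/m)^{1/3}+\sqrt d\bigr).$$

*Proof.* Let $\varepsilon=C_0((\ln m/m)^{1/3}+d^{-1/2})$, with $C_0$ large. It may be assumed that $\varepsilon$ is below a small constant, since otherwise the claim holds trivially for large $C$. Put $k=\lceil(\alpha_\theta+4\varepsilon)d\rceil\le d/2$ and $r=\lceil\varepsilon d\rceil$.

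*Step 1 (One subspace and one input).* For $1\le j\le r$, one has $\alpha_\theta+2\varepsilon\le\bar\beta_j\le1/2$, so $e(\bar\beta_j)\ge\theta+c_1\varepsilon$. Consecutive means differ by $O(1/d)$.

Write $\delta_j=\beta_j-\bar\beta_j$. The inequality $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ gives
$$2b_j\ge\theta+c_1\varepsilon-C\bigl(d^{-1}+|\delta_{j-1}|+|\delta_j|\bigr),\qquad2\le j\le r.$$
Test the tridiagonal matrix on the constant vector with support $\{2,\dots,r+1\}$. This yields
$$\|J|_W\|\ge\frac2r\sum_{j=2}^rb_j\ge\theta+c_1\varepsilon-\frac Cr-C\Bigl(\frac1r\sum_{j\le r}\delta_j^2\Bigr)^{1/2}.$$
Here $1/r\le\varepsilon/C_0^2$. Thus $\|J|_W\|\le\theta+c_1\varepsilon/2$ forces $\sum_{j\le r}\delta_j^2\ge c_2\varepsilon^2r$.

Each $\delta_j$ has variance proxy at most $1/d$, so $\mathbb E\exp(d\delta_j^2/4)\le\sqrt2$. Since $\varepsilon^2d\ge C_0^2$, Markov's inequality gives
$$\Pr\bigl(\|J|_W\|\le\theta+c_1\varepsilon/2\bigr)\le\exp(-c_2\varepsilon^3d^2/8).\tag{1}$$

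*Step 2 (All subspaces).* Let $\eta=c_1\varepsilon/4$. By volume comparison, the orthonormal $d\times k$ frames have an $\eta$-net in operator norm with at most $(3/\eta)^{d^2}\le\exp(Cd^2\ln m)$ points. Moving a frame by $\eta$ changes each compression by at most $2\eta$.

A sufficient residual space of dimension $k$ therefore gives a net point at which the event in (1) occurs for all $m$ inputs. This has probability at most
$$\exp\bigl(Cd^2\ln m-c_2m\varepsilon^3d^2/8\bigr)\le\exp(-d^2).$$
Larger residual spaces are excluded by passing to a subspace. ∎

**Corollary 1 (Sharp constant).** If $m\to\infty$ and $\ln m=o(d)$, then $K_\theta(d,m)/d\to\kappa_\theta$.

# Part II: What Adaptation Can Save

In this part $m$ is fixed and $d\to\infty$. Both constructions tilt a random residual space, and both are analysed in the limiting operator algebra.

## 5. The Limit Model

### 5.1 Setup

Consider a sequence of tuples of complex structures $J_1,\dots,J_m$ whose joint normalised moments converge. The matrices $\mathrm iJ_j$ converge in distribution to self-adjoint elements $H_j$ of a tracial algebra $(\mathcal A,\tau)$, with $H_j^2=1$ and $\tau(H_j)=0$.

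Independent Haar orthogonal conjugates of norm-bounded matrix families with convergent moments are asymptotically free, in probability [16]. A uniformly random projection of rank $\lfloor\alpha d\rfloor$ therefore converges to a projection $P$ of trace $\alpha$ that is free from $\mathcal A$. For the Haar task, the $H_j$ are also free from one another.

From now on $P$ projects onto the *initial residual space*, and $Q=1-P$. All operators act by left multiplication on the $L^2$ space of the free product. The parameter $\alpha$ ranges over $[\alpha_\theta,\frac14+\frac12\alpha_\theta]$, and constants are uniform in it. Write
$$a=\sqrt\alpha,\quad b=\sqrt{1-\alpha},\quad e=2ab,\quad R=\frac{P-\alpha}{ab},\quad\rho=\frac{b^2-a^2}{ab}>0.$$
Then $\tau(R)=0$ and $R^2=1+\rho R$. The blocks of $H_j$ are
$$B_j=PH_jP,\qquad F_j=QH_jP,\qquad D_j=QH_jQ.$$

**Definition 3 (Tilt).** A *tilt* is an operator $\Gamma=Q\Gamma P$ that is a norm limit of polynomials in $P,H_1,\dots,H_m$ with real coefficients, each monomial having even total degree in the $H_j$. It has *gain* $\Delta$ if
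$$\langle\zeta,(e-H_i)\zeta\rangle\ge\Delta\|\zeta\|^2$$
for every $i$ and every $\zeta=\xi+\Gamma\xi$ with $\xi\in\operatorname{ran}P$.

### 5.2 Lemmas

**Lemma 2 (From gain to heads).** Suppose that for every $\alpha$ in the stated range there is a tilt with gain $\Delta$, where $\Delta>0$ is small. Then, along the sequence,
$$K_{\theta-\Delta/4}(J_1,\dots,J_m)\le(\kappa_\theta-c\Delta+o(1))d.$$

*Proof.* Choose $\alpha$ with $e=\theta+\Delta/2$, so that $\alpha\ge\alpha_\theta+c\Delta$. Put $V=P+\Gamma$ and $\theta'=\theta-\Delta/4$. Then $V^*(\theta'-H_i)V\succeq(\Delta/4)P$. Replace $\Gamma$ by a polynomial tilt close enough to keep this bound with $\Delta/8$.

Evaluate $V$ on the matrices. It is real, by the parity condition, and injective on the range of the random projection. By convergence of moments, each $V^*(\theta'-\mathrm iJ_i)V$ has $o(d)$ nonpositive eigenvalues on that range, with probability tending to one.

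Within that range, take the orthogonal complement of the real and imaginary parts of the corresponding eigenvectors, for all $i$. Its image $W$ under $V$ has dimension $(\alpha-o(1))d$ and satisfies $\mathrm iJ_i|_W\preceq\theta'$. These compressions have symmetric spectra, so their norms are at most $\theta'$. ∎

**Lemma 3 (Reduction to complex structures).** Every skew-symmetric contraction can be written as $\frac12(J^++J^-)+A'+A''$, where $J^\pm$ are complex structures, $\|A'\|\le d^{-1/2}$ and $\operatorname{rank}A''=O(\sqrt d)$.

*Proof.* Round the singular values down to multiples of $d^{-1/2}$. Pair off invariant planes with equal values, leaving $O(\sqrt d)$ planes unpaired. On a pair of planes, the rounded matrix is $\sigma I_1$ for a complex structure $I_1$ on $\mathbb R^4$. The quaternions supply a complex structure $I_2$ that anticommutes with $I_1$. Take $J^\pm=\sigma I_1\pm\sqrt{1-\sigma^2}\,I_2$. On the unpaired planes take any complex structure. ∎

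## 6. A Saving on Every Task

Correlated inputs propose overlapping tilts, and their unweighted sum can be far too large. The weights chosen below keep the sum small while giving every input a gain.

### 6.1 Setup

The free product is spanned by reduced words, which alternate between $R$ and centred elements of $\mathcal A$. Let $\mathcal F$ be the closed span of the words that do not begin with $R$, including the empty word. Then $L^2=\mathcal F\oplus R\mathcal F\cong\mathcal F\oplus\mathcal F$.

For centred $x\in\mathcal A$, define $S(x)w=xRw$ on $\mathcal F$. Freeness gives $S(x)^*S(y)=\tau(x^*y)$. Put $S_j=S(H_j)$, and let $\Lambda_j$ be the compression of $H_j$ to $\mathcal F$. Then
$$H_j=\begin{pmatrix}\Lambda_j&S_j\\S_j^*&0\end{pmatrix},\qquad R=\begin{pmatrix}0&1\\1&\rho\end{pmatrix},\qquad\Lambda_jS(x)=S\bigl(H_jx-\tau(H_jx)\bigr).\tag{2}$$
With $g_{jl}=\tau(H_jH_l)\in[-1,1]$, it follows that
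$$S_j^*S_l=g_{jl},\qquad\Lambda_jS_j=0,\qquad S_i^*\Lambda_jS_i=\tau(H_iH_jH_i)=0.$$

Identify $\operatorname{ran}P$ and $\operatorname{ran}Q$ with $\mathcal F$ through the columns $(a,b)^\top$ and $(b,-a)^\top$. Matrix multiplication gives
$$e-B_j=(1-S_j)^*(ab-a^2\Lambda_j)(1-S_j),\qquad F_j=ab\Lambda_j+b^2S_j-a^2S_j^*.\tag{3}$$
The matrix $H_jR$ is upper triangular, with diagonal $(S_j,S_j^*)$ and corner $\Lambda_j+\rho S_j$. Hence
$$Q(H_jR)^nP=ab(S_j^n-S_j^{*n})+b^2\sum_{p+q=n-1}S_j^p(\Lambda_j+\rho S_j)S_j^{*q}.\tag{4}$$

Take $m$ large. Set $N=2\lceil\ln m\rceil$ and $L=\lceil m^{1/5}\rceil$. Let $\mathcal N$ be the set of even integers in $[N,L]$, and put $\varphi(g)=\sum_{n\in\mathcal N}n^2g^n$.

### 6.2 Preliminary lemmas

**Lemma 4 (Equilibrium weights).** There are weights $w_j\ge0$ such that $u_i:=\sum_jw_j\varphi(g_{ij})\ge1$ for all $i$, and such that the numbers $U_p=\max_{j:w_j>0}\sum_lw_l|g_{jl}|^p$ satisfy:

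1. $U_p\le CL^2$ for all $p\ge0$;
2. $U_p\le CN/p^3$ for $N\le p\le L$;
3. $U_pU_q\le CL^2$ whenever $p+q\ge N-1$.

*Proof.* Minimise $\sum_{j,l}w_jw_l\varphi(g_{jl})-2\sum_jw_j$ over $w\ge0$. The function is coercive, because $\varphi\ge0$ and $g_{jj}=1$. At a minimiser $u_j\ge1$, with equality if $w_j>0$.

In particular $w_j\le1/\varphi(1)\le C/L^3$. Thus $M:=\max(1,\sum_jw_j)\le CL^2$, which proves the first claim.

For $p\ge N$, the equalities $u_j=1$ give $U_p\sum_{n\in\mathcal N,\,n\le p}n^2\le1$. This proves the second claim, and also $U_p\le1$.

For $p\le N$, Hölder's inequality gives $U_p\le M^{1-p/N}$. The third claim follows because $M^{1/N}\le C$. ∎

**Lemma 5 (First-order effect).** Let
$$G=\sum_{n\in\mathcal N}n\sum_jw_jQ(H_jR)^nP.$$
There is $\Omega=CN^4L$ such that $\|G\|\le\Omega$ and, for all $i$ and $\xi\in\mathcal F$,
$$\bigl|\langle\xi,G\xi\rangle-b^2\rho\,u_i\|\xi\|^2\bigr|\le\Omega\,\|\xi\|\,\|\xi-S_i\xi\|.$$

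*Proof.* Put $\eta=\xi-S_i\xi$ and define
$$T(p,q,r)=\sum_jw_j\,g_{ij}^r\,S_j^pZ_jS_j^{*q}.$$
Here either all $Z_j=1$ (first type) or all $Z_j=\Lambda_j$ (second type).

By (4), $G$ is a sum of operators $T(p,q,0)$, with $p+q=n$ for the first type and $p+q=n-1$ for the second. Each coefficient is $n$ times a constant that depends only on the type and on whether $p$ or $q$ vanishes.

*Step 1 (A norm bound).* Suppose that each $E_j^*E_l$ is a scalar of modulus at most $|g_{jl}|^p$. The Hermitian matrix $(\sqrt{w_jw_l}\,E_j^*E_l)$, restricted to positive weights, is similar to one whose absolute row sums are at most $U_p$. Therefore
$$\Bigl\|\sum_jw_jE_jE_j^*\Bigr\|\le U_p.\tag{5}$$
For any split $r=r_1+r_2$, one has $T(p,q,r)=S_i^{*r_1}T(p+r_1,q+r_2,0)S_i^{r_2}$. Cauchy–Schwarz and (5) give
$$\|T(p,q,r)\|\le\sqrt{U_{p+r_1}U_{q+r_2}}.\tag{6}$$

*Step 2 (Reduction to scalars).* For $p\ge1$, substituting $\xi=S_i\xi+\eta$ gives
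$$\langle\xi,T(p,q,r)\xi\rangle=\langle\xi,T(p-1,q,r+1)\xi\rangle+\langle\eta,T(p,q,r)\xi\rangle.$$
The adjoint identity lowers $q$. Apply these identities to each term of $G$, always lowering a largest index, until $p=q=0$.

The first type ends at the scalar $\sum_jw_jg_{ij}^n$. Its coefficients in (4) add up to $nb^2\rho$, which produces the main term $b^2\rho u_i\|\xi\|^2$. The second type ends at an operator $T$ with $S_i^*TS_i=0$, and so contributes at most $2\|T\|\|\xi\|\|\eta\|$.

It remains to bound the operators that occur in the errors, with their coefficients. The cases with $r=0$ will also bound $\|G\|$. Let $q_0$ denote the smaller of the two initial indices.

*Step 3 (The case $n<5N$).* There are $O(N^3)$ operators, with coefficients $O(N)$. Each has norm $O(L)$ by (6) and the third claim of Lemma 4. Their total is $O(N^4L)$.

*Step 4 (The case $n\ge5N$ and $q_0+r\ge N$).* Either the smaller index is still $q_0$, or the two indices differ by at most one. In both situations $r$ can be split in (6) so that one index is at least $n/3$ and the other at least $\min(q_0+r,n/3)$. The norm is then at most
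$$CNn^{-3/2}(q_0+r)^{-3/2}.$$
Summing over $q_0,r\le n$, with coefficient $O(n)$, gives $O(N)$ for each $n$. The total is $O(NL)$.

*Step 5 (The case $n\ge5N$ and $q_0+r<N$).* Only the larger index has been lowered, and by taking adjoints it may be assumed to be $p$. Fix $q=q_0$, $r$ and the type. There are $O(N^2)$ such choices.

For each choice, the errors add up to a constant times $\langle\eta,Y\xi\rangle$, where
$$Y=\sum_nnX_n,\qquad X_n=T(p_n,q,r).$$
Here $p_n\ge n/2$, and $n-p_n$ is constant. By (6), $\|X_n\|^2\le CNL^2n^{-3}$.

For $h>N$,
$$X_n^*X_{n+h}=\sum_lw_lg_{il}^r\,V_lS_l^{h-1}Z_lS_l^{*q},\qquad V_l=\sum_jw_jg_{ij}^rg_{jl}^{p_n}S_j^qZ_jS_l.$$
By (2), $V_l$ is a linear combination of products of exactly $q+1$ operators $S(x)$. Also $\|V_l\|\le U_{p_n}$ when $w_l>0$. Thus $V_l^*V_{l'}$ is a scalar of modulus at most $U_{p_n}^2$. Applying (5) to $V_lS_l^{h-1}/U_{p_n}$ gives
$$\|X_n^*X_{n+h}\|\le U_{p_n}\sqrt{U_{h-1}U_0}\le CN^{3/2}L\,n^{-3}h^{-3/2}.$$
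Separating the pairs of degrees at distance at most $N$ from the others,
$$\|Y\|^2\le(2N+1)\sum_nn^2\|X_n\|^2+CN^{3/2}L\sum_{n,h\le L}\frac{n(n+h)}{n^3h^{3/2}}\le CN^3L^2.$$
The total for this case is $O(N^{7/2}L)$. ∎

### 6.3 Main theorem

**Theorem 3 (Guaranteed saving).** For every $m\ge2$,
$$\limsup_{d\to\infty}\frac{K_\theta(d,m)}d\le\kappa_\theta-c\,m^{-2/5}(\ln m)^{-8}.$$

*Proof.* By monotonicity in $m$, it is enough to treat large $m$.

Take the tilt $\Gamma=-\varepsilon G$. Fix $i$, and put $\zeta=\xi+\Gamma\xi$ and $\eta=\xi-S_i\xi$. Since $\Lambda_i\xi=\Lambda_i\eta$ and $S_i^*\xi=\xi+S_i^*\eta$, equation (3) gives
$$\|F_i\xi-(b^2-a^2)\xi\|\le2\|\eta\|.$$
By (3), Lemma 5 and $u_i\ge1$,
$$\begin{aligned}\langle\zeta,(e-H_i)\zeta\rangle&=\langle\xi,(e-B_i)\xi\rangle+2\varepsilon\operatorname{Re}\langle F_i\xi,G\xi\rangle+\varepsilon^2\langle G\xi,(e-D_i)G\xi\rangle\\&\ge a(b-a)\|\eta\|^2+c\varepsilon\|\xi\|^2-C\varepsilon\Omega\|\eta\|\|\xi\|-\varepsilon^2\Omega^2\|\xi\|^2\\&\ge(c\varepsilon-C\varepsilon^2\Omega^2)\|\xi\|^2.\end{aligned}$$
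Choose $\varepsilon$ to be a small multiple of $\Omega^{-2}$. Then $\|\Gamma\|\le1$, and the gain is at least $c\,m^{-2/5}(\ln m)^{-8}$.

Now take a sequence of tasks attaining the upper limit. Replace each task by the $2m$ complex structures of Lemma 3, and pass to a subsequence with convergent moments. Apply Lemma 2. Its threshold margin absorbs the terms $A'$, and intersecting with the kernels of the terms $A''$ costs $O(m\sqrt d)$ further heads. ∎

## 7. The Exact Exponent for the Haar Task

The preceding proof keeps $\|\Gamma\|^2$ of the order of the gain $\varepsilon$. On the Haar task the quadratic effect of the other inputs cancels, and $\|\Gamma\|^2$ can be of order $\sqrt\varepsilon$.

### 7.1 Setup

Now $P,H_1,\dots,H_m$ are free. On $\operatorname{ran}P$, each $B_j$ has the law $\nu$ on $[-e,e]$ given by [7, 8]
$$d\nu=\frac{\sqrt{e^2-\sigma^2}}{2\pi\alpha(1-\sigma^2)}\,d\sigma,\qquad\int\frac{d\nu(\sigma)}{z-\sigma}=\frac{(1-2\alpha)z-\sqrt{z^2-e^2}}{2\alpha(1-z^2)}.$$
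Put $\lambda=\alpha/(1-\alpha)$ and $\gamma=\int(e-\sigma)^{-1}d\nu$. Evaluation at $z=e$ gives
$$\lambda\int\frac{1-\sigma^2}{e-\sigma}\,d\nu=\frac e{2(1-\alpha)},\qquad\mu_0:=e-\frac e{2(1-\alpha)}=\lambda\gamma(1-e^2)>0.\tag{7}$$
The agreement of the two expressions for $\mu_0$ is the source of the cancellation.

Define
$$\mathsf E(x)=\frac{\tau(Px)}\alpha P+\frac{\tau(Qx)}{1-\alpha}Q.$$
The reduced words in $R,H_1,\dots,H_m$ form an orthonormal basis of $L^2$. Let $\pi_j$ project onto the words whose first letter other than $R$ is $H_j$. These projections are mutually orthogonal and commute with $P$.

### 7.2 Preliminary lemma

**Lemma 6 (Compression rule).** Let $\pi_I=\sum_{j\in I}\pi_j$. If $x$ lies in the unital $C^*$-algebra generated by $P$ and $\{H_j:j\in I\}$, then
$$\pi_I^\perp x\pi_I^\perp=\mathsf E(x)\pi_I^\perp.$$

*Proof.* By continuity, assume that $x$ is a polynomial. Then $x-\mathsf E(x)$ is a combination of reduced words that contain at least one $H$-letter, all with indices in $I$. Multiply such a word by a word in the range of $\pi_I^\perp$. No $H$-letter can cancel, so the product lies in the range of $\pi_I$. ∎

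### 7.3 Main theorem

**Theorem 4 (Matching construction).** For every $m\ge2$, with probability tending to one as $d\to\infty$, the Haar task satisfies
$$K_\theta(\mathbf A)\le(\kappa_\theta-c\,m^{-1/3})d.$$

*Proof.* Again it is enough to treat large $m$. Let $\varepsilon=(\delta/m)^{1/3}$. A constant $C_1$ below is chosen large, then $\delta$ small, then $m$ large. Implied constants do not depend on these choices.

Let $\chi(\sigma)$ be the point of $[-e+3\varepsilon,e-3\varepsilon]$ nearest to $\sigma$. Define
$$f(\sigma)=\frac{\sigma-\chi(\sigma)}{2(1-\sigma^2)},\qquad\Gamma_j=-F_jf(B_j).$$
Since $f$ is odd and continuous on $[-e,e]$, the sum $\sum_j\Gamma_j$ is a tilt. By Lemma 2, applied along subsequences on which the moments converge almost surely, it suffices to prove gain $\varepsilon/4$.

Fix $i$, drop it from $H,B,F,D$, and put $G=\sum_{j\ne i}\Gamma_j$.

*Step 1 (Size of the other tilts).* One has $\|\Gamma_j\|\le C\varepsilon$ and $\mathsf E(\Gamma_j)=0$. Moreover
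$$\mathsf E(\Gamma_j^*\Gamma_j)=t_0P,\qquad\mathsf E(\Gamma_j\Gamma_j^*)=\lambda t_0Q,\qquad t_0=\int(1-\sigma^2)f^2d\nu\le C\varepsilon^{7/2}.$$
By Lemma 6,
$$\Gamma_j=\pi_j\Gamma_j\pi_j+\pi_j\Gamma_j\pi_j^\perp+\pi_j^\perp\Gamma_j\pi_j,$$
and the last two terms have norm at most $\sqrt{t_0}$. Orthogonality of the $\pi_j$ gives $\|G\|\le C\varepsilon+2\sqrt{mt_0}$. Hence
$$s:=\|G\|^2\le C\delta\sqrt\varepsilon.$$
Also $\mathsf E(G^*G)=tP$ and $\mathsf E(GG^*)=\lambda tQ$, with $0<t=(m-1)t_0\le s$.

*Step 2 (The input's own tilt).* Let $\xi\in\operatorname{ran}P$, $\zeta=\xi+G\xi$ and $\hat\zeta=\zeta+\Gamma_i\xi$. The identity $H^2=1$ gives $F^*F=1-B^2$ on $\operatorname{ran}P$, and $DF=-FB$. Thus $-2F^*\Gamma_i=B-\chi(B)$. With $\tilde H=H-B+\chi(B)$,
$$\langle\hat\zeta,(e-H)\hat\zeta\rangle=\langle\zeta,(e-\tilde H)\zeta\rangle+O(\varepsilon\sqrt s+\varepsilon^2)\|\xi\|^2.\tag{8}$$

*Step 3 (A positive barrier).* Set
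$$h=\lambda\gamma t(1+C_1\sqrt\varepsilon),\qquad z=e-\varepsilon+(1-e^2)h,\qquad Z=zP+h^{-1}Q-\tilde H.$$
Then $h\le C\delta\sqrt\varepsilon$. The block $h^{-1}-D$ is positive, and $(h^{-1}-D)F=F(h^{-1}+B)$. The Schur complement of this block is therefore $\psi(B)$, where
$$\psi(\sigma)=z-\chi(\sigma)-\frac{h(1-\sigma^2)}{1+h\sigma}=e-\varepsilon-\chi(\sigma)-h(e^2-\sigma^2)+O(h^2).$$
Writing $v=e-\sigma$, one obtains
$$\psi\ge\tfrac14\max(v,\varepsilon),\qquad|\psi-v|\le C(\varepsilon+v\sqrt\varepsilon).$$
So $Z$ is positive and invertible. The density of $\nu$ is $O(\sqrt v)$, which gives $\int|\psi^{-1}-v^{-1}|\,d\nu=O(\sqrt\varepsilon)$.

Write $\mathsf E(Z^{-1})=\gamma_1P+\gamma_2Q$. Block inversion and $\tau(D)=0$ give
$$\gamma_1=\int\frac{d\nu}\psi,\qquad\gamma_2=h+O(h^3)+\lambda h^2\int\frac{(1-\sigma^2)\,d\nu}{(1+h\sigma)^2\psi}.$$
By (7),
$$\gamma_1=\gamma+O(\sqrt\varepsilon),\qquad\gamma_2^{-1}=h^{-1}-\frac e{2(1-\alpha)}+O(\sqrt\varepsilon)\le h^{-1}.$$

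*Step 4 (Use of the barrier).* Let $\pi=\sum_{j\ne i}\pi_j\le\pi_i^\perp$. Lemma 6 gives $\pi Z^{-1}\pi=\mathsf E(Z^{-1})\pi$. Insert $y=\mathsf E(Z^{-1})^{-1}\pi\zeta$ into the inequality
$$\langle\zeta,Z\zeta\rangle\ge2\operatorname{Re}\langle\zeta,y\rangle-\langle y,Z^{-1}y\rangle.$$
This gives $\langle\zeta,Z\zeta\rangle\ge\gamma_1^{-1}\|\pi\xi\|^2+\gamma_2^{-1}\|\pi G\xi\|^2$. Consequently
$$\langle\zeta,(e-\tfrac\varepsilon2-\tilde H)\zeta\rangle\ge\omega\|\xi\|^2+\gamma_1^{-1}\|\pi\xi\|^2+\mu\|G\xi\|^2-h^{-1}\|\pi^\perp G\xi\|^2,\tag{9}$$
where, by (7),
$$\omega=e-\tfrac\varepsilon2-z=\tfrac\varepsilon2-\mu_0t(1+C_1\sqrt\varepsilon),$$
$$\mu=e-\tfrac\varepsilon2-h^{-1}+\gamma_2^{-1}=\mu_0+O(\sqrt\varepsilon)>0.$$

*Step 5 (Cancellation).* By Lemma 6, the compressions of $G$, $GG^*G$, $G^*G$ and $GG^*$ to $\operatorname{ran}\pi^\perp$ are $0$, $0$, $tP$ and $\lambda tQ$, respectively. Hence $\Pi=(\lambda t)^{-1}G^*\pi^\perp G$ is an orthogonal projection with $\Pi\le\pi$.

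Decompose $\xi$ into the orthogonal parts $x=\pi^\perp\xi$, $y=\Pi\xi$ and $y'=(\pi-\Pi)\xi$. The same four compressions give
$$\|\pi^\perp G\xi\|^2=\lambda t\|y\|^2,\qquad\|Gx\|^2=t\|x\|^2,\qquad\langle Gx,Gy\rangle=0.$$
Thus $\|G\xi\|^2\ge t\|x\|^2-2s\|x\|\|y'\|$. The right side of (9) is at least
$$(\omega+\mu t)\|x\|^2+\Bigl(\omega+\frac1{\gamma_1}-\frac{\lambda t}h\Bigr)\|y\|^2+\Bigl(\omega+\frac1{\gamma_1}\Bigr)\|y'\|^2-2\mu s\|x\|\|y'\|.$$

In the first coefficient the terms $\mu_0t$ cancel, leaving $\varepsilon/2-O(C_1\delta\varepsilon)\ge\varepsilon/4$. The second coefficient equals
$$\gamma^{-1}\bigl(1-(1+C_1\sqrt\varepsilon)^{-1}\bigr)+O(\sqrt\varepsilon),$$
which is nonnegative for large $C_1$. The third is at least $1/(2\gamma)$. Finally, $\mu^2s^2\le C\delta^2\varepsilon\le\varepsilon/(8\gamma)$, so the whole expression is nonnegative.

Therefore $\langle\zeta,(e-\tilde H)\zeta\rangle\ge\frac\varepsilon2\|\xi\|^2$. The error in (8) is $O(\varepsilon^{5/4})\|\xi\|^2$, and $\|\hat\zeta\|^2=(1+O(\sqrt\varepsilon))\|\xi\|^2$. The gain is at least $\varepsilon/4$. ∎

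**Corollary 2 (Value of adaptation).** For fixed $m\ge2$, with probability tending to one, the Haar task satisfies
$$c\,m^{-1/3}\le\kappa_\theta-\frac{K_\theta(\mathbf A)}d\le C\Bigl(\frac{\ln m}m\Bigr)^{1/3}.$$

# Part III: The Growth Rule

## 8. Spectral Growth Can Lose to Random Heads

With several inputs, the rule of [1] is applied to an input of largest residual norm. If that norm exceeds $\theta$, a top singular vector of the residual becomes a head. Such a vector is never unique, and any fixed function of the residual matrix may select it.

**Theorem 5 (Failure of minimality).** For $m=1$, the rule uses exactly $K_\theta(\mathbf A)$ heads. For every selection function, there is a task with $m=\lceil\log_2d\rceil$ on which it uses $d-1$ heads. On that task, $(\kappa_\theta+o(1))d$ random heads suffice.

*Proof.* A top singular vector $u$ of a nonzero skew-symmetric matrix $A$ lies in the invariant plane spanned by $u$ and $Au$. Projecting out $u$ removes the block on this plane and leaves the others unchanged. For $m=1$, the rule thus adds one head for each eigenvalue of $\mathrm iA$ above $\theta$. Cauchy interlacing shows that fewer heads cannot suffice.

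For the second claim, choose $1\ge\sigma_1>\dots>\sigma_m>\theta$ and construct the inputs successively. Suppose that serving the first $j-1$ inputs leaves a residual space of dimension $n$ on which they all vanish. Let $A_j$ be $\sigma_j$ times a complex structure on a $2\lfloor n/2\rfloor$-dimensional subspace of it, extended by zero.

The residual of $A_j$ has norm $\sigma_j$ until it vanishes. The rule therefore serves $A_j$ for the next $\lfloor n/2\rfloor$ steps, whatever the later inputs are, and the dimension falls to $\lceil n/2\rceil$. After $m$ rounds it equals one. The last claim is Theorem 1. ∎

## 9. Discussion

### 9.1 What the bounds say about DDCL-INCRT

For many inputs, the guarantee of $d$ heads can be lowered to $\kappa_\theta d$ and, to leading order, no further. Even this improvement requires a different rule, since spectral growth can use $d-1$ heads.

The advantage of adaptive over random directions is positive for every fixed number of inputs, but in the worst case it decays polynomially. A guarantee of a substantially smaller architecture needs an assumption that the signals have few large singular values or share structure.

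### 9.2 Open directions

The first question is whether the worst-case exponent equals $1/3$. The cancellation in Theorem 4 uses freeness of the inputs, and it has not been extended to arbitrary correlations. The second is whether the factor $(\ln m)^{1/3}$ in Corollary 2 is necessary.

## 10. Conclusions

When one set of heads must serve many inputs, the worst-case fraction of directions that has to be captured is $(1+\sqrt{1-\theta^2})/2$, and random heads achieve it. Adaptation saves a further fraction of at least $m^{-2/5-o(1)}$ on every task, and exactly $m^{-1/3+o(1)}$ on the Haar task.
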